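# The Loss Floor of Independent Subnet Training: A Sharp Depth Hierarchy under Equal-Size Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent subnet training (IST) splits the hidden neurons of a network at random among workers, and asks each worker's subnet to fit the labels on its own. Existing guarantees for IST end in an error region. We ask how much error is unavoidable: what is the smallest expected loss of a freshly drawn subnet, over all choices of the shared weights?

For ReLU regression with $L$ hidden layers and $m$ neurons per layer per worker, the answer depends on whether the parts have exactly equal size. If neurons are assigned independently, this loss floor is $\Theta(1/m)$ at every depth. If the parts are equal, it is
$$\Theta\big(m^{-(2-2^{1-L})}\big),$$
so successive depths give the exponents $1,\frac32,\frac74,\frac{15}8,\dots$ For $q$ generically labeled examples in $\mathbb R^d$, this law holds for all $L\le q-d-2$. Its limit $2$ is not the final exponent: for every $L>q$ the floor is $m^{-4}$, up to logarithmic factors. The lower bounds allow arbitrary real weights, and therefore hold for every optimizer and any number of local steps.

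## 1 Introduction

Distributed training is difficult when no worker can store the whole model and the interconnect is slow. Yuan et al. [1] address this setting with independent subnet training. In each round, IST partitions every hidden layer among $n$ workers. Each worker trains the narrow network it receives, the weights are put back together, and a new partition is drawn.

One set of weights must therefore serve all the subnets that may be drawn next. A worker can fit its current subnet well and still find, after re-sampling, that the loss has gone up. Analyses of IST prove convergence up to an error region [1, 2, 3]. Such results concern particular update rules, and they do not determine what the best weights of a deep network could achieve.

**The loss floor.** We call the smallest achievable expected loss of a fresh subnet the *loss floor*. A subnet averages $m$ randomly chosen neurons, so one expects the Monte Carlo rate $1/m$. One might also expect depth to be useless, since the last hidden layer is sampled and nothing comes after it to repair the error.

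Both expectations are correct when neurons are assigned independently. They fail when every worker receives exactly $m$ neurons. A layer of identical neurons then adds no noise, and a layer of mostly identical neurons adds little. The few remaining neurons can detect and cancel the noise of earlier layers. We determine how much this can gain.

**Contributions.**

- We show that independent assignment has a floor of order $1/m$ at every depth.
- For equal-size partitions, we construct networks with subnet loss $O(m^{-(2-2^{1-L})})$ on every data set. The reassembled network fits the data exactly.
- Our main result is the matching lower bound. It holds at every depth below a combinatorial parameter of the data, which is at least $q-d-1$ for generic labels. For population losses of nonlinear regression problems, it holds at every depth.
- We show that the exponent is exactly $4$ once the depth exceeds the number of distinct labels, under a mild nonlinearity assumption.

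## 2 The Loss Floor of Independent Subnets

### 2.1 Methodology

**Notation.** The data are $(x_k,y_k)$, $k\in[q]$, with distinct inputs $x_k\in\mathbb R^d$ and labels $y_k\in[0,1]$. The labels take $K\ge2$ distinct values. There are $n\ge2$ workers and $L$ hidden layers of width $N=nm$. Let $\sigma(t)=\max\{t,0\}$, and let $\odot$ be the entrywise product. For $u\in\mathbb R^N$ and $S\subseteq[N]$, write
$$\langle u\rangle=\frac1N\sum_{j=1}^Nu_j,\qquad A_S(u)=\frac1m\sum_{j\in S}u_j .$$

**Constructing subnets.** A worker holding the neurons $S_1,\dots,S_L$ computes $h^l=\sigma(z^l)$ and the output $F$, where
$$z^1_i=W_i^1\cdot x+b^1_i,\qquad z^l_i=b^l_i+A_{S_{l-1}}(W^l_i\odot h^{l-1}),\qquad F=b+A_{S_L}(a\odot h^L).\tag{1}$$
The reassembled network uses $\langle\cdot\rangle$ in place of each $A_{S_l}$.

The formalization in [1] requires that a neuron reach a given worker with probability $1/n$, and that layers be sampled independently. Two natural rules meet these requirements.

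- *Independent assignment:* each neuron chooses its worker independently.
- *Balanced partition:* each layer is split uniformly into $n$ equal parts. Each $S_l$ is then a uniform $m$-subset of $[N]$.

**The floor.** For either rule, define
$$\Phi_L(m,n)=\inf_{\text{weights and biases}}\ \frac1q\sum_{k=1}^q\mathbb E\,\big(F(x_k)-y_k\big)^2 .$$
We write $\Phi^{\rm ind}_L$ and $\Phi^{\rm bal}_L$ for the two rules. Asymptotic statements fix the data and the depth and let $m\to\infty$. They are uniform in $n\ge2$.

**Measuring nonlinearity.** Call a set of examples *affine* if some affine function of the input fits its labels. A *peeling* deletes either all examples with the largest remaining label or all examples with the smallest. The *peeling number* $\kappa$ is the least number of peelings that leaves an affine set. Always $\kappa\le K-1$.

If the label vector has a density, then almost surely the labels are distinct and no $d+2$ examples form an affine set. For such *generic* labels, $K=q$ and $\kappa\ge q-d-1$.

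### 2.2 Additional Considerations

**What the floor bounds.** At the start of a round, the new partition is independent of the current weights. The expected loss of each new subnet is therefore at least $\Phi_L$, whatever training came before. The same is true of a random subnet extracted for deployment. The floor is not a lower bound for the reassembled network.

**Scaling and normalization.** Deterministic rescalings and normalization with stored statistics can be absorbed into the weights and biases, so they leave the floor unchanged. The experiments in [1] standardize neurons using statistics computed within each subnet. That is an additional nonlinearity, and our results for balanced partitions do not cover it.

## 3 Results and Analysis

Table 1 summarizes the results. Formal statements are in Appendices A and B, and the proofs for balanced partitions are in Appendix C.

| Rule | Depth | Depths covered for generic labels | Loss floor |
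|---|---|---|---|
| Independent | every $L$ | all | $\Theta(m^{-1})$ |
| Balanced | $L<\kappa$ | $L\le q-d-2$ | $\Theta(m^{-(2-2^{1-L})})$ |
| Balanced, $\kappa\ge3$ | $L>K$ | $L\ge q+1$, if $q\ge d+4$ | $\Omega(m^{-4})$ and $O(m^{-4}\log^4m)$ |

*Table 1: The smallest expected loss of a fresh subnet.*

**Why depth helps.** Suppose one layer predicts the label with mean squared error $v$. In the next layer, let almost all neurons copy this prediction, and let about $r$ neurons per worker compute its error and subtract it.

The number of correcting neurons that a worker receives fluctuates by about $\sqrt r$. This leaves a squared error of $v/r$ in the correction. In a balanced partition, the number of copying neurons fluctuates by that same $\sqrt r$, which costs $r/m^2$. Hence
$$v_{\rm new}\asymp\min_r\Big(\frac r{m^2}+\frac vr\Big)\asymp\frac{\sqrt v}{m}.$$
Starting from $v\asymp1/m$ gives the exponents $2-2^{1-L}$. Under independent assignment, the number of copying neurons fluctuates by $\sqrt m$ and the gain is lost.

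**Why nothing does better.** The lower bound runs this recursion backward. An accurate output forces the neurons of the last layer to be nearly affine copies of the label. This forces the same of the preceding layer, with less precision, and so on. If the output were too accurate, an affine function of the input would nearly fit the labels.

The difficulty is that a few neurons may take enormous values, and which neurons do so may depend on the earlier masks. We handle this by comparing two mask histories through a linear readout that is accurate for both. Each backward step may discard one extreme label, since a ReLU can produce that label exactly by clipping. This is where $\kappa$ enters.

**Why the exponent reaches 4.** With one layer per label value, every label can be produced by clipping. An example waiting for its layer is stored as a very large signal in $O(\log m)$ neurons per worker. On examples that have already received their label, those neurons differ from the others by only $O(\log m/m)$. They perturb the output by $O(\log^2m/m^2)$. Conversely, an output error much below $m^{-2}$ forces the later layers to be monotone, and we show that such a network cannot fit the data.

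**Discussion.** Inverting the rates shows how narrow the subnets can be. At small target loss $\varepsilon$, independent assignment needs $m$ of order $\varepsilon^{-1}$. Balanced partitions need order $\varepsilon^{-2/3}$ with two hidden layers and $\varepsilon^{-4/7}$ with three, provided $L<\kappa$. These statements concern the best weights. We do not show that SGD finds them, and we have not optimized the dependence of the constants on the data.

## 4 Related Work

Yuan et al. [1] introduced IST and analyzed a compressed-iterate model of it. Liao and Kyrillidis [2] prove convergence to an error region for one hidden layer in the lazy regime. Shulgin and Richtárik [3] characterize an irreducible bias on quadratics, using equal-size permutation sketches. Demidovich et al. [4] take the expected loss of a randomly sketched model as the training objective. Menezes et al. [5] use IST to obtain deployable subnetworks. We study the minimum value of the subnet objective for deep nonlinear networks.

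For dropout, Foong et al. [6] and Manita et al. [7] prove universal approximation by the random network. The closest quantitative work is that of Yao [8], who obtains Sobolev approximation rates under independent edge dropout. Yao shows that accuracy $\varepsilon$ requires order $\varepsilon^{-2}$ output edges at any depth. Our Theorem 1 is an elementary mean-square version of this output-layer obstruction. Theorems 2 and 3 show that balanced partitions escape it, and find the rates that replace it.

Dropout masks of fixed size appear in Graham et al. [9]. Álvarez-López and Hernández [10] note that fixed-size sampling removes the variance contributed by the common mean of the neurons. Our constructions rest on that fact. Helmbold and Long [11] show that minimizers of the dropout objective can need negative weights even for monotone targets. Repeated restoration of a redundant signal goes back to von Neumann [12], and our correcting neurons act as control variates. We know of no earlier result giving the exponents for balanced partitions in Table 1.

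## 5 Conclusion

Whether workers receive equal numbers of neurons changes the order of the best attainable subnet loss. With independent assignment, depth leaves the exponent at $1$. With balanced partitions, each added layer halves the distance from the exponent to $2$, as long as $L<\kappa$. For $L>K$ and $\kappa\ge3$, the exponent is $4$.

The depths $\kappa\le L\le K$ remain open. For generic labels there are at most $d+2$ of them. Also open are the logarithmic factor at large depth and the effect of per-subnet standardization.

## Appendix A: Independent Assignment Gives Order $1/m$

We first describe two components used in all the constructions.

**Groups.** An *$r$-group* is a set $G$ of $nr$ neurons in one layer $l$ that share their incoming weights and bias. They have a common output $h_G$. Put $\chi_G=|G\cap S_l|/r$. By placing weight $m/r$ on $G$, the next layer obtains the *reading* $\chi_Gh_G$. Under both rules,
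$$\mathbb E\chi_G=1,\qquad \operatorname{Var}\chi_G\le\frac1r,\qquad \mathbb P(|\chi_G-1|>\epsilon)\le2e^{-\epsilon^2r/3}\quad(0<\epsilon\le1).\tag{2}$$
The last inequality is the Chernoff bound, which also holds without replacement [13, Theorem 4].

**The first layer.** Choose a vector $w$ such that the numbers $t_k=w\cdot x_k$ are at least $2^{L+1}$ apart. Use $2q$ groups, each with $r=\lfloor m/(2q)\rfloor$, to compute $\sigma(\pm(w\cdot x-t_k))$. Leftover neurons are unused.

The piecewise linear interpolant of the points $(t_k,y_k)$ is an affine function of these outputs. Let $F_1$ be the same affine function of their readings. For a constant $B$ and all $k$,
$$|F_1(x_k)-y_k|\le B\max_G|\chi_G-1|,\qquad \mathbb E(F_1(x_k)-y_k)^2=O(1/m).\tag{3}$$
Let the *gate* $\Gamma^1_k$ be the sum of the two readings with index $k$. It always vanishes at $x_k$. If all $\chi_G\ge1/2$, it is at least $2^L$ at every other example.

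**Theorem 1.** *For every $L\ge1$, $\Phi^{\rm ind}_L(m,n)=\Theta(1/m)$.*

*Proof.* Condition on $S_1,\dots,S_{L-1}$. Put $u=a\odot h^L(x_k)$ and $s=(1-1/n)/m$. The output has mean $b+\langle u\rangle$ and variance $s\langle u^2\rangle\ge s\langle u\rangle^2$. Minimizing over $\langle u\rangle$ shows that its mean squared error is at least $\frac s{1+s}(y_k-b)^2$. Since $s\ge1/(2m)$, the floor is at least the empirical variance of the labels divided by $2m+1$.

For the upper bound, use the first layer above. Make each later layer one $m$-group computing $\sigma(F_{l-1}+1)$, and let $F_l$ be its reading minus $1$. By (2), the $L^2$ errors at each example satisfy
$$\|F_l-y_k\|\le\sqrt2\,\|F_{l-1}-y_k\|+2/\sqrt m.$$
Together with (3), this proves the claim. ∎

## Appendix B: Guarantees for Balanced Partitions

**Theorem 2 (Depth hierarchy).** *For every data set and every $L\ge1$,*
$$\Phi_L^{\rm bal}(m,n)=O\big(m^{-(2-2^{1-L})}\big),$$
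*and this is achieved by weights whose reassembled network has zero loss. If $L<\kappa$, then*
$$\Phi_L^{\rm bal}(m,n)=\Theta\big(m^{-(2-2^{1-L})}\big).$$

**Corollary 1 (Population loss).** *Let $(x,y)$ be random with $y\in[0,1]$, and suppose $\mathbb P(y=f(x))=0$ for every affine $f$. Under balanced partitions, for every $L\ge1$,*
$$\inf_{\rm weights}\mathbb E\,(F(x)-y)^2=\Omega\big(m^{-(2-2^{1-L})}\big).$$

**Theorem 3 (Large depth).** *If $L>K$, then $\Phi^{\rm bal}_L(m,n)=O(m^{-4}\log^4m)$. If $\kappa\ge3$, then $\Phi^{\rm bal}_L(m,n)=\Omega(m^{-4})$ for every $L\ge1$.*

## Appendix C: Proofs of the Guarantees

### C.1 Sampling half of a layer

It suffices to prove the lower bounds for $n=2$. Indeed, a uniform $m$-subset can be drawn by first choosing a uniform $2m$-subset and then choosing half of it. After conditioning on the first choice in every layer, we have a network of the form (1) with $N=2m$. In the lower bounds we therefore assume $N=2m$.

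Write $\|X\|=(\mathbb EX^2)^{1/2}$. Let $\gamma\in(0,1]$ be a lower bound on the gaps between distinct labels.

**Lemma 1.** *Let $S$ be a uniform $m$-subset of $[2m]$, and let $X=A_S(u)$.*

*(a) $\mathbb P(|X|\ge\|X\|/2)\ge1/50$.*

*(b) If $\mathbb P(|X|>t)<1/50$, then*
$$|\langle u\rangle|\le2t,\qquad\langle u^2\rangle\le8mt^2,\qquad\max_j|u_j|\le4mt .$$

We will apply the lemma to $c+A_S(u)=A_S(c+u)$. This identity is where the equal sizes are used.

*Proof.* Put $\mu=\langle u\rangle$, $V=\langle(u-\mu)^2\rangle$ and $Y=X-\mu$. The variance formula for sampling without replacement gives $s^2:=\mathbb EY^2=V/(2m-1)$.

Generate $S$ by taking a uniform perfect matching and selecting one element from each pair. Given the matching,
$$Y=\frac1{2m}\sum_{\{i,j\}}\pm(u_i-u_j)$$
with independent fair signs. The squared coefficients sum to at most $V/m\le2s^2$. Hence $Y$ is symmetric and $\mathbb EY^4\le12s^4$.

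The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge s/2)\ge3/64$. By symmetry, with probability at least $3/128>1/50$ we have $|X|\ge|\mu|+s/2\ge\|X\|/2$. This proves (a).

Under the hypothesis of (b), part (a) gives $\|X\|\le2t$. The conclusions follow from $|\mu|\le\|X\|$, from $\langle u^2\rangle=\mu^2+V\le2m\|X\|^2$, and from $\max_ju_j^2\le2m\langle u^2\rangle$. ∎

### C.2 The lower bound in Theorem 2

Let $\tau$ denote clipping to $[-1,1]$. Regard the output as layer $L+1$, with $z_i^{L+1}=F$ for all $i\in[N]$.

Say that layer $l$ *carries* $I\subseteq[q]$ with *precision* $\eta$ and *risk* $p$ if there are deterministic affine maps $g_i:\mathbb R\to\mathbb R$ with the following property. With probability at least $1-p$, the errors $e_i(k)=g_i(z^l_i(x_k))-y_k$ satisfy
$$\big\langle\tau(e(k))^2\big\rangle\le\eta\quad\text{and}\quad\big|\big\langle\tau(e(k))\big\rangle\big|\le\eta\qquad\text{for all }k\in I.\tag{4}$$
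The first inequality alone would bound the mean only by $\sqrt\eta$. Preserving the second is what gives the sharp exponent.

**Lemma 2 (Backward step).** *There is $C=C(q,\gamma)\ge1$ for which the following holds. Let $I$ contain at least two label values. Suppose layer $l\ge2$ carries $I$ with precision $\eta$ and risk $p$, where*
$$\eta\ge1/m,\qquad Cm\eta^2\le1,\qquad p<1/100.$$
*Then layer $l-1$ carries a set $I'$ with precision $Cm\eta^2$ and risk $100p$, where $I'$ is either $I$ or a peeling of $I$.*

*Proof.* The constants $C_1,C_2$ below depend only on $q$ and $\gamma$, and $C$ is chosen last. Note that $\eta\le m\eta^2\le1/C$.

Let $\xi=(S_1,\dots,S_{l-2})$ be the *history*, which is empty if $l=2$. Let $S=S_{l-1}$. The outputs $h_j(k,\xi)=h_j^{l-1}(x_k)$ depend only on the history. For deterministic $c_i$ and $w_i$,
$$e_i(k)=c_i-y_k+A_S\big(w_i\odot h(k,\xi)\big).$$

*Step 1: most neurons have small conditional error.* Call $\xi$ *regular* if, given $\xi$, (4) fails with probability at most $1/100$. By Markov's inequality, $\xi$ is regular with probability at least $1-100p>0$.

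Fix a regular history, and take norms over $S$. By Lemma 1(a), for each $i$ and $k$ there is probability at least $1/100$ that both (4) and $|e_i(k)|\ge\|e_i(k)\|/2$ hold. Hence
$$\min\{1,\|e_i(k)\|^2\}\le400\,\mathbb E\big[\mathbf 1_{(4)}\,\tau(e_i(k))^2\big].$$
Averaging over $i$ gives
$$\frac1N\sum_i\min\{1,\|e_i(k)\|^2\}\le400\eta.\tag{5}$$
So the set $T(\xi)=\{i:\|e_i(k)\|\le1\text{ for all }k\in I\}$ omits at most $400q\eta N$ neurons.

*Step 2: one readout serves two histories.* Fix a regular history $\xi_0$ for the rest of the proof. For any regular $\xi$, let $U=T(\xi)\cap T(\xi_0)$. It omits at most $800q\eta N\le N/2$ neurons. Since $|t-\tau(t)|\le t^2$ and $|\tau|\le1$,
$$\Big|\frac1N\sum_{i\in U}e_i(k)\Big|\le|\langle\tau(e(k))\rangle|+800q\eta+\frac1N\sum_{i\in U}e_i(k)^2 .$$
Under either history, the last term has expectation at most $400\eta$ by (5). It therefore exceeds $80000\eta$ with probability at most $1/200$. Consequently, for each $k\in I$,
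$$\Big|\frac1{|U|}\sum_{i\in U}e_i(k)\Big|\le C_1\eta$$
except with probability $3/200<1/50$.

Let $c$ and $a$ be the averages of $c_i$ and $w_i$ over $U$. They depend on $\xi$. For $\omega\in\{\xi,\xi_0\}$, define
$$\rho_j(k,\omega)=c+a_jh_j(k,\omega)-y_k.$$
Put $\lambda=8C_1^2m\eta^2$, taking $C_1\ge1$. Lemma 1(b) and $m\eta\ge1$ give
$$|\langle\rho(k,\omega)\rangle|\le\lambda,\qquad\langle\rho(k,\omega)^2\rangle\le\lambda.\tag{6}$$
Let $D_j$ be the maximum of $|\rho_j(k,\omega)|$ over $k\in I$ and the two histories. Then $\langle D^2\rangle\le2q\lambda$.

Put $\epsilon=\gamma^2/20$, and call $j$ *tame for $\xi$* if $D_j<\epsilon$. For $C$ large, more than half of the neurons are tame.

*Step 3: a calibration that does not depend on $\xi$.* Fix $k_1,k_2\in I$ with $\Delta=y_{k_2}-y_{k_1}\ne0$. Define the affine map $g'_j$ by
$$g'_j\big(h_j(k_1,\xi_0)\big)=y_{k_1},\qquad g'_j\big(h_j(k_2,\xi_0)\big)=y_{k_2}.$$
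If the two arguments coincide, set $g'_j=0$. This cannot happen for a tame $j$, because $2\epsilon<\gamma$.

Abbreviate $\rho_{j1}=\rho_j(k_1,\xi_0)$ and $\rho_{j2}=\rho_j(k_2,\xi_0)$. Put $\theta_k=(y_k-y_{k_1})/\Delta$. For tame $j$, every $k\in I$ and every real $t$,
$$g'_j(t)-y_k=\frac{(c+a_jt-y_k)-(1-\theta_k)\rho_{j1}-\theta_k\rho_{j2}}{1+(\rho_{j2}-\rho_{j1})/\Delta}.\tag{7}$$
Indeed, both sides are affine in $t$, and they agree at the two calibration points.

Here $|\theta_k|,|1-\theta_k|\le1/\gamma$, and the denominator is within $2D_j/\gamma\le1/10$ of $1$. Thus, for tame $j$,
$$|c+a_jt-y_k|\le\epsilon\quad\Longrightarrow\quad|g'_j(t)-y_k|\le\gamma/6.\tag{8}$$

*Step 4: the ReLU hides at most one label.* Call a label value $y$ of $I$ *blocked* if $|g'_j(0)-y|\le\gamma/6$ for more than half of all $j$. This definition does not involve $\xi$. At most one value is blocked, since two majorities intersect.

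A blocked value $y$ is the largest or the smallest in $I$. To see this, take $\xi=\xi_0$ and choose a tame $j$ in the majority for $y$. If $I$ had labels on both sides of $y$, then (8) would put the numbers $g_j'(h_j(k,\xi_0))$ strictly on both sides of $g_j'(0)$. That is impossible, because $g_j'$ is affine and $h_j\ge0$.

Let $I'$ be $I$ without the examples of the blocked value, if there is one. For $k\in I'$ and every regular $\xi$, we have $|c-y_k|>\epsilon$. Otherwise (8) at $t=0$ would make $y_k$ blocked. For tame $j$ we also have $|\rho_j(k,\xi)|<\epsilon$, so $h_j(k,\xi)\neq0$. Therefore
$$h_j(k,\xi)=z^{l-1}_j(x_k)\qquad(k\in I',\ j\text{ tame for }\xi).\tag{9}$$

*Step 5: conclusion.* For regular $\xi$ and $k\in I'$, put
$$e'_j=g'_j(z_j^{l-1}(x_k))-y_k,\qquad\ell_j=\rho_j(k,\xi)-(1-\theta_k)\rho_{j1}-\theta_k\rho_{j2}.$$
Then $|\ell_j|\le3D_j/\gamma$, and (6) gives $|\langle\ell\rangle|\le3\lambda/\gamma$. For every $j$,
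$$|\tau(e'_j)|\le C_2D_j,\qquad|\tau(e'_j)-\ell_j|\le C_2D_j^2 .$$
For tame $j$, this follows from (7)–(9). For the other $j$, it follows from $D_j\ge\epsilon$ and $|\tau|\le1$. Averaging gives
$$\langle\tau(e')^2\rangle\le2qC_2^2\lambda,\qquad|\langle\tau(e')\rangle|\le(3/\gamma+2qC_2)\lambda.$$
For $C$ large, both bounds are at most $Cm\eta^2$. They hold for every regular $\xi$ with the same maps $g'_j$, which proves the lemma. ∎

*Proof of the lower bound in Theorem 2.* On any set $I$, the value vectors of affine functions form a closed subspace. There are finitely many sets $I$. Hence there is $\eta_*\in(0,1]$ such that
$$\sum_{k\in I}\tau(f(x_k)-y_k)^2>q\eta_*\tag{10}$$
for every non-affine $I$ and every affine $f$. First-layer preactivations are affine in the input. So layer $1$ cannot carry a non-affine set with precision $\eta_*$ and risk below $1$.

Set
$$p=\tfrac12\,100^{-L},\qquad\eta_l=\frac{(Cm\eta_*)^{2^{1-l}}}{Cm}\quad(1\le l\le L+1).$$
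Then $\eta_1=\eta_*$ and $Cm\eta_l^2=\eta_{l-1}$. For large $m$, every $\eta_l$ lies in $[1/m,\eta_*]$.

Suppose some network has loss at most $p\,\eta_{L+1}^2/q$. By Markov's inequality, all its output errors are at most $\eta_{L+1}$ with probability at least $1-p$. So layer $L+1$ carries $[q]$ with precision $\eta_{L+1}$ and risk $p$.

Apply Lemma 2 $L$ times. Since $L<\kappa$, every set encountered is non-affine, and in particular has two label values. We conclude that layer $1$ carries a non-affine set with precision $\eta_*$ and risk $1/2$, a contradiction. Therefore
$$\Phi^{\rm bal}_L\ge\frac{p\,\eta_{L+1}^2}{q}=\frac{p\,(C\eta_*)^{2^{1-L}}}{qC^2}\;m^{-(2-2^{1-L})}.\qquad∎$$

*Proof of Corollary 1.* Draw $q=L+d+2$ independent examples. Their labels are almost surely distinct, because constants are affine.

If $d+2$ of the points $(x_k,y_k)$ lie on the graph of an affine function, then one lies in the affine hull of the others. Given the others, this has probability zero by hypothesis. Thus $\kappa>L$ almost surely.

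Choose $t>0$ so that, with probability at least $1/2$, the sample admits $\gamma=\eta_*=t$. The preceding proof does not use distinctness of the inputs. Its constant and its threshold on $m$ depend only on $q,L,\gamma,\eta_*$. The corollary follows because the population loss of fixed weights is the expectation of their empirical loss. ∎

### C.3 The upper bound in Theorem 2

Use the first layer from Appendix A. By (3), this settles $L=1$.

For $2\le l\le L$, let $r_l=\lceil m^{2^{1-l}}\rceil$. For each $k$, put three $r_l$-groups in layer $l$, computing
$$\sigma(\Gamma^{l-1}_k),\qquad P_k=\sigma(F_{l-1}-y_k-\Gamma_k^{l-1}),\qquad Q_k=\sigma(y_k-F_{l-1}-\Gamma^{l-1}_k).$$
All the other neurons form one $(m-3qr_l)$-group, the *main group*, which computes $H=\sigma(F_{l-1}+1)$. Let $\Gamma_k^l$ be the reading of the first group. With hats denoting readings, set
$$F_l=\widehat H-1-\sum_k(\widehat P_k-\widehat Q_k).$$
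The output is $F_L$.

Because $|S_l|=m$, the number of selected main neurons has the same variance as the number of other selected neurons. For large $m$, the main group therefore satisfies
$$\operatorname{Var}\chi_H\le\frac{3qr_l}{(m-3qr_l)^2}\le\frac{12qr_l}{m^2}.\tag{11}$$

Fix $0<\epsilon\le1/4$ with $B\epsilon\le1$. Let $\mathcal E_l$ be the event that $|\chi_G-1|\le\epsilon$ for all groups in layers $1,\dots,l$. On $\mathcal E_l$, the gate $\Gamma^l_k$ vanishes at $x_k$ and is at least $2^{L+1-l}\ge2$ at the other examples.

Fix the input $x_k$, and write $e_l=F_l(x_k)-y_k$. We claim that $|e_l|\le1$ on $\mathcal E_l$. For $l=1$, this follows from (3).

Suppose the claim holds for $l-1$. On $\mathcal E_{l-1}$, we have $F_{l-1}\in[-1,2]$, so the gates switch off $P_{k'}$ and $Q_{k'}$ for all $k'\ne k$. Using $e=\sigma(e)-\sigma(-e)$, we get
$$e_l=(\chi_H-1)(F_{l-1}+1)-(\chi_{P_k}-1)\sigma(e_{l-1})+(\chi_{Q_k}-1)\sigma(-e_{l-1}).\tag{12}$$
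On $\mathcal E_l$ this gives $|e_l|\le4\epsilon\le1$, which proves the claim.

Let $v_l=\mathbb E[e_l^2\mathbf 1_{\mathcal E_l}]$. The mask $S_l$ is independent of the earlier masks, and at most one of the last two terms in (12) is nonzero. By (2) and (11),
$$v_l\le\frac{216\,q\,r_l}{m^2}+\frac{2v_{l-1}}{r_l}.$$
Since $v_1=O(1/m)$, induction gives $v_l=O(m^{-2+2^{1-l}})$.

For every choice of masks, each $\chi_G\le m$, so $|e_L|=O(m^L)$. By (2), $\mathcal E_L$ fails with probability $O(\exp(-\epsilon^2r_L/3))$. Its complement thus contributes less than any power of $m$ to the loss.

Finally, the reassembled network has every $\chi_G=1$. By (3) and (12), it fits all labels exactly. ∎

### C.4 The upper bound in Theorem 3

The floor is nonincreasing in $L$. To see this, append a layer of identical neurons computing $\sigma(F+R)$, with $R$ large, and subtract $R$ at the output. Under balanced partitions this reproduces $F$ exactly on the data. We may therefore take $L=K+1$.

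**Construction.** Number the label values from the outside inward. Let $y^{(K)}$ be the largest, $y^{(K-1)}$ the smallest, $y^{(K-2)}$ the second largest, and so on. For $t\ge2$ and $s\le t$, the value $y^{(s)}$ then lies between $y^{(t-1)}$ and $y^{(t)}$. An example has *class* $s$ if its label is $y^{(s)}$. Put
$$\beta_t=|y^{(t)}-y^{(t-1)}|\le1,\qquad r=\lceil12(2K+4)\ln m\rceil.$$

Use the first layer from Appendix A. For $1\le t\le K$, layer $t+1$ contains one $r$-group, called a *token*, for each example of class greater than $t$. Let $\mu_t=A_{S_{t+1}}(h^{t+1})$, and let $\nu_{t,k}$ be the part of this sum contributed by token $k$.

- In layer $2$, token $k$ computes $m^K\sigma(1-\Gamma^1_k)$. All other neurons output $0$.
- In layer $t+1$ with $t\ge2$, token $k$ computes $\sigma(\beta_t-\mu_{t-1}+2\nu_{t-1,k})$. All other neurons compute $\sigma(\beta_t-\mu_{t-1})$.

The output is $F=y^{(K)}-\mu_K$. Since $0\le\nu_{t,k}\le\mu_t$, the largest activation grows by at most $1$ per layer after layer $2$.

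**Analysis.** Suppose all groups have $\chi_G\in[1/2,3/2]$, and take an input $x_k$ of class $s$.

For $t<s$, only token $k$ is active in layer $t+1$, and
$$\mu_t=\nu_{t,k}\ge m^{K-t}\ge1.$$
This holds for $t=1$ by the gates. If it holds for $t$, then token $k$ in the next layer, if present, outputs at least $\mu_t$. Every other neuron in that layer outputs $0$. At least one neuron of the token is selected, so the claim follows by induction.

Layer $s+1$ has no token $k$, so all its neurons output $0$. Thus $\mu_s=0=|y_k-y^{(s)}|$.

From then on, every activation is at most $K$, so every $\nu_{t,k'}\le2Kr/m$. A token neuron therefore differs from the ordinary neurons of its layer by at most $4Kr/m$. Tokens make up at most a fraction $2qr/m$ of the selected neurons. Hence, for $t>s$,
$$|\mu_t-\sigma(\beta_t-\mu_{t-1})|\le8qKr^2/m^2 .$$
The numbers $\mu^*_t=|y_k-y^{(t)}|$ satisfy $\mu_t^*=\sigma(\beta_t-\mu^*_{t-1})$ for $t>s$. Since $\sigma$ is $1$-Lipschitz,
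$$|F(x_k)-y_k|=|\mu_K-\mu_K^*|\le8qK^2r^2/m^2.$$

By (2), the assumption on the groups fails with probability $O(m^{-2K-4})$. For all masks, $|F|=O(m^K)$. The expected loss is therefore $O(r^4/m^4)=O(m^{-4}\log^4m)$. ∎

### C.5 The lower bound in Theorem 3

Take $N=2m$. Let $I$ consist of the examples whose label is neither the largest nor the smallest. Since $\kappa\ge3$, the set $I$ is non-affine, and so it has two label values. Set
$$\epsilon=\frac{\gamma}{6\cdot2^{L}},\qquad\delta_l=\frac{2^{-l}\epsilon}{16m^2},\qquad p_l=\frac{100^{-l}}4\qquad(0\le l\le L).$$
Suppose some network has loss at most $p_L\delta_L^2/q$, a quantity of order $m^{-4}$. Then, with probability at least $1-p_L$,
$$|F(x_k)-y_k|\le\delta_L\quad\text{for all }k\in[q].\tag{13}$$
We derive a contradiction for large $m$.

*Step 1: remove ReLUs from the top.* Define readouts $G_l=c_l+A_{S_l}(a^l\odot h^l)$ backward from $G_L=F$, by
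$$u^l=c_l+a^l\odot h^l,\qquad\zeta^l=c_l+a^l\odot z^l,\qquad G_{l-1}=\langle\zeta^l\rangle.$$
The coefficients $c_l$ and $a^l$ are deterministic, and $G_0$ is affine in $x$.

Let $\mathcal P_l$ be the statement that, with probability at least $1-p_l$, we have $|G_l(x_k)-y_k|\le\delta_l$ for all $k\in I$. By (13), $\mathcal P_L$ holds.

Suppose $\mathcal P_l$ holds with $l\ge1$. Condition on the masks before $S_l$, and apply Markov's inequality and Lemma 1(b). With probability at least $1-p_{l-1}$,
$$|\langle u^l(x_k)\rangle-y_k|\le\delta_{l-1},\qquad\max_j|u^l_j(x_k)-y_k|\le\frac\epsilon{4m}\qquad(k\in I).\tag{14}$$
Call layer $l$ *open* if $|c_l-y_k|>\epsilon$ for all $k\in I$. In an open layer, (14) forces every neuron to be active on $I$. Then $u^l=\zeta^l$ on $I$, and $\mathcal P_{l-1}$ follows.

For large $m$, $\mathcal P_0$ is false, since $I$ is non-affine. Hence there is a largest non-open layer $l_*$, with $|c_{l_*}-y_{k_*}|\le\epsilon$ for some $k_*\in I$. The bound (14) applies to every $l\ge l_*$.

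*Step 2: the later layers are monotone.* Let $l>l_*$, and write $\zeta_i^l=\alpha_i+A_{S_{l-1}}(w_i\odot h^{l-1})$. By definition, $a_j^{l-1}$ is the average of $w_{ij}$ over $i$.

Since $p_{l-1}<1/100$, there is a history $(S_1,\dots,S_{l-2})$ given which (14) fails with probability at most $1/100$. Layer $l$ is open, so (14) also bounds $\zeta^l$. Applying Lemma 1(b) to each $\zeta^l_i(x_k)-y_k$ under this history gives
$$|\alpha_i+w_{ij}h_j^{l-1}(x_k)-y_k|\le\epsilon\qquad\text{for all }i,j\text{ and }k\in I.$$
Choose $k_1,k_2\in I$ with $\Delta=y_{k_2}-y_{k_1}\ge\gamma$. Subtracting, we find
$$w_{ij}\big(h^{l-1}_j(x_{k_2})-h_j^{l-1}(x_{k_1})\big)\in[\Delta-2\epsilon,\Delta+2\epsilon].$$
Averaging over $i$ gives the same inclusion with $a_j^{l-1}$ in place of $w_{ij}$. Since $\Delta\ge6\epsilon$, the deterministic ratios $R_{ij}=w_{ij}/a_j^{l-1}$ lie in $[1/2,2]$.

For all masks and all inputs $x,x'$,
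$$\zeta^l_i(x)-\zeta^l_i(x')=A_{S_{l-1}}\big(R_i\odot(u^{l-1}(x)-u^{l-1}(x'))\big).$$
Also, $u_i^l$ is either $\max\{\zeta^l_i,c_l\}$ or $\min\{\zeta^l_i,c_l\}$, according to the sign of $a_i^l$. It is thus a nondecreasing $1$-Lipschitz function of $\zeta_i^l$. For $s\ge0$, we obtain the entrywise implication
$$u^{l-1}(x)\ge u^{l-1}(x')-s\quad\Longrightarrow\quad u^l(x)\ge u^l(x')-2s.\tag{15}$$

*Step 3: an extreme label cannot be reached.* Since $p_L+p_{l_*-1}<1$, we can choose masks satisfying both (13) and (14) at layer $l_*$.

Take $k\in I$ with $y_k\ne y_{k_*}$. Every $a_j^{l_*}h^{l_*}_j(x_k)$ is within $2\epsilon<\gamma$ of $y_k-y_{k_*}$. Hence all the $a^{l_*}_j$ have the same strict sign.

Suppose they are positive, and let $x$ be an example with the smallest label. Entrywise,
$$u^{l_*}(x)\ge c_{l_*}\ge u^{l_*}(x_{k_*})-2\epsilon .$$
Iterating (15) and using $F=A_{S_L}(u^L)$ gives
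$$F(x)\ge F(x_{k_*})-2^L\epsilon=F(x_{k_*})-\gamma/6.$$
But (13) gives $F(x)\le F(x_{k_*})-\gamma+2\delta_L$, a contradiction.

If the coefficients are negative, let $x$ have the largest label. Then $u^{l_*}(x_{k_*})\ge u^{l_*}(x)-2\epsilon$, and the same argument applies with the two inputs exchanged. ∎
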